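# A Smooth Counterexample and Divergence Analysis for Staggered-Grid Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the staggered-grid discretization of dynamic mean field planning used by Yu, Lai, Li and Osher, in the case without interaction cost, which is dynamic optimal transport. In two or more space dimensions, we show that its minimizers need not converge strongly, even when the continuous solution is smooth and positive. For every rational ratio of the time step to the mesh size $h$, there are $C^\infty$ densities, arbitrarily close to uniform, and a sequence of grids with $h\to0$ on which every discrete minimizer has an $L^1$ density error bounded below and an $L^1$ flux error of exact order $1/h$. In two dimensions, such data are Baire generic in an open set of mirror-symmetric pairs. For the same data the transport cost converges at second order. On the same grids FISTA, with a bounded start and standard step-size conditions, needs more than any power of $1/h$ iterations to approach a minimizer. The cause is a trapped checkerboard mode, driven by two other grid-scale waves.

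## 1. Introduction

A mean field planning (MFP) problem asks for the cheapest way to move a population from one prescribed density to another. Without interaction between the agents, it is the dynamic optimal transport (OT) problem of Benamou and Brenier [2]. On $\Omega=[0,1]^D$ it reads

$$
\min_{\rho,m}\int_0^1\!\!\int_\Omega \frac{|m|^2}{2\rho}\,dx\,dt,\qquad
\partial_t\rho+\operatorname{div}m=0,\quad m\cdot n|_{\partial\Omega}=0,\quad \rho(0)=\rho_0,\quad\rho(1)=\rho_1. \tag{1.1}
$$

A standard discretization, going back to Papadakis, Peyré and Oudet [12], stores a density $P$ and a flux $M$ on staggered grids and averages them to the cell centers to evaluate the cost. Staggering is commonly chosen in order to avoid odd-even decoupling; see for instance [6].

Yu, Lai, Li and Osher [15] solve this discrete problem by the accelerated proximal gradient method FISTA. Under regularity and boundedness assumptions on the iterates, they prove that the $k$-th discrete and continuous iterates differ by at most $C_kh$ in $L^2$. They then state that the discrete minimizer converges in $L^2$ to the continuous one, $(\rho^*,m^*)$, and remark that their assumptions cover OT between positive $C^2$ densities. Their one-dimensional experiment shows order $3/2$. This raises the question of which rate holds for the minimizers when the data are smooth.

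The convergence results that we know for related schemes do not answer it. Carrillo, Craig, Wang and Wei [5] and Lavenant [10] prove weak convergence. Natale and Todeschi [11] and Ishida and Lavenant [9] obtain rates for the cost and for the potential or velocity. Gladbach, Kopfer and Maas [8] show that finite volume costs can have the wrong limit on anisotropic meshes. The closest precedent is the numerical observation in [11] that the density of a finite volume scheme can oscillate although the exact solution is smooth. We are not aware of an earlier proof of strong divergence for the staggered scheme with smooth positive data.

We show that for $D\ge2$ no rate holds in general, because convergence itself can fail. There are positive $C^\infty$ data, with a positive $C^\infty$ solution, and a sequence of grids on which every discrete minimizer satisfies

$$
\|P-\rho^*\|_1\ge c,\qquad \frac ch\le\|M-m^*\|_1\le\frac Ch . \tag{1.2}
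$$

The grids can be taken from the dyadic family with time step $4h$, the ratio used in the convergence test of [15]. The order $1/h$ is the worst possible, since the upper bound holds for all feasible pairs of bounded cost.

The mechanism is as follows. Let $v=m^*/\rho^*$. The flux envelope of a spatial checkerboard does not move with $v$. At each time it is constant along the *swapped* field $(v_2,v_1)$. Around a symmetric saddle of $v$ the swapped field has closed orbits. A checkerboard of amplitude one can therefore appear and disappear there at a cost smaller than any power of $h$. Two other waves, alternating in $(t,x_1)$ and in $(t,x_2)$, can be excited by a tiny change of the data. Their product is a spatial checkerboard, and it forces every minimizer to use the trapped mode.

Several tools are borrowed. The ray description of parasitic waves is classical [14], and resonance between grid-scale modes is a known source of instability in time-stepping schemes [3]. High-order approximate solutions of difference equations go back to Strang [13]. Our use of a duality gap is close to that in [9, 11].

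**Contributions:**

1. For an open set of mirror-symmetric data in two dimensions, we show that on every fine admissible grid a perturbation of size $h^\nu$ in $C^\nu$, with $\nu$ arbitrary, forces (1.2) (Theorem 4.3).
2. We deduce that a generic fixed pair in this set satisfies (1.2) along a subsequence of grids (Corollary 4.4). The examples extend to every $D\ge2$.
3. For these data we prove that the cost still converges at second order (Proposition 3.3), and we give a superpolynomial iteration lower bound for FISTA on the bad grids (Proposition 5.1).

**Organization:** Section 2 reviews the continuous problem and gives an example. Section 3 describes the discretization and proves the upper bounds. Section 4 contains the main theorem and its proof. Section 5 treats higher dimensions and FISTA, and Section 6 concludes.

## 2. Review

Until Section 5 we take $D=2$. Fix an integer $q\ge2$ and put $\ell=1/q$ and $S=(0,\ell)^2$. The lines $x_d=j\ell$, with $j\in\mathbb Z$ and $d=1,2$, are called *mirror lines*. They include the sides of $\Omega$.

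A function on $\mathbb R^2$ is *even* if it is invariant under reflection in every mirror line. It is *$d$-odd* if it changes sign under reflection in the lines $x_d=j\ell$ and is invariant under reflection in the others. A vector field is *symmetric* if its $d$-th component is $d$-odd. All these objects are $2\ell$-periodic.

Let $\mathcal X_q$ be the set of pairs $(\rho_0,\rho_1)$ of positive, even, smooth functions with integral one over $\Omega$, with the $C^\infty$ topology. It is an open subset of a closed affine subspace of a Fréchet space, and hence a Baire space.

We use the regularity theorem for periodic optimal transport [4, 7]. For positive smooth periodic densities of equal mean, there is a unique smooth periodic $\varphi$ of mean zero with

$$
\mathrm{Id}+\nabla^2\varphi>0,\qquad \rho_1(x+\nabla\varphi)\det(\mathrm{Id}+\nabla^2\varphi)=\rho_0 .
$$

For data in $\mathcal X_q$, uniqueness makes $\varphi$ even. The linearized operator is $\operatorname{div}\big(\rho_0(\mathrm{Id}+\nabla^2\varphi)^{-1}\nabla\,\cdot\big)$, which is invertible between mean-zero Hölder spaces. By the implicit function theorem, $\varphi$ depends continuously on the data in $C^\infty$.

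The maps $T_t(x)=x+t\nabla\varphi(x)$ are diffeomorphisms preserving $\Omega$ for $t$ in an interval $I=[-\delta,1+\delta]$. We may decrease $\delta>0$ when needed. Define $\phi(t,T_tx)=\varphi(x)+\frac t2|\nabla\varphi(x)|^2$ and $v=\nabla\phi$. Then

$$
v(t,T_tx)=\nabla\varphi(x),\qquad \partial_t\phi+\tfrac12|\nabla\phi|^2=0 .
$$

The unique solution of (1.1) is $\rho^*(t)=(T_t)_\#\rho_0$, $m^*=\rho^*v$, and its cost is $\frac12W_2^2(\rho_0,\rho_1)$. The density $\rho^*$ is smooth, positive and even. The field $v$ is symmetric, and $v(t,x)=0$ exactly when $\nabla\varphi(x)=0$.

**Example 2.1.** Let $y_d=\pi qx_d$ and $0<\theta<1/10$. The pair

$$
\rho_0=(1+8\theta\cos2y_1)(1+\theta\cos y_2+9\theta\cos3y_2),\qquad\rho_1=1
$$

belongs to $\mathcal X_q$, and its potential is

$$
\varphi=-\frac{\theta}{\pi^2q^2}\,(2\cos2y_1+\cos y_2+\cos3y_2).
$$

For small $\theta$, we will find counterexamples in every $C^\infty$ neighborhood of this pair.

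## 3. Discretization

### 3.1. The staggered scheme

Fix a rational $r>0$ and an infinite set $\mathcal N$ of positive integers $N$ such that $N/r$ is an integer and $q\nmid N$. We call these grids *admissible*. Such a set exists whenever $q$ does not divide the numerator of $r$. One example is $q=3$, $r=4$, $N=2^j$ with $j\ge2$.

Write $x_0=t$, $\Delta_1=\Delta_2=h=1/N$ and $\Delta_0=\tau=rh$. For $d=0,1,2$ let

$$
\mathcal A_du=\frac{u(\cdot+\frac{\Delta_d}2e_d)+u(\cdot-\frac{\Delta_d}2e_d)}2,\qquad
\mathcal D_du=\frac{u(\cdot+\frac{\Delta_d}2e_d)-u(\cdot-\frac{\Delta_d}2e_d)}{\Delta_d}.
$$

These operators act on grid functions and on functions of a continuous variable. We also set

$$
\operatorname{div}_hU=\mathcal D_1U_1+\mathcal D_2U_2,\qquad
\partial_d^h=\mathcal D_d\prod_{j\in\{0,1,2\}\setminus\{d\}}\mathcal A_j,\qquad\nabla^h=(\partial^h_1,\partial^h_2).
$$

The unknowns are $M_0=P$ and $M=(M_1,M_2)$, where $M_d$ lives at the centers of the cell faces normal to $e_d$. Their averages $\bar P=\mathcal A_0P$ and $\bar M_d=\mathcal A_dM_d$ live at the cell centers. A pair is *feasible* if

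$$
\mathcal D_0P+\operatorname{div}_hM=0,\qquad M_d=0\ \text{ for }x_d\in\{0,1\},\quad d=1,2, \tag{3.1}
$$

and $P(i,\cdot)=\rho_i/\mu_i$ for $i=0,1$. Here $\mu_i=h^2\sum\rho_i$ normalizes the samples, which must have equal mass for (3.1) to be solvable.

The discrete problem of [15, Section 3.2] is to minimize

$$
\mathcal Y_h(P,M)=\tau h^2\sum_{\text{cells}}L(\bar P,\bar M)
$$

over feasible pairs. Here $L(a,b)=|b|^2/(2a)$ for $a>0$, $L(0,0)=0$, and $L=+\infty$ otherwise.

The pairing $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ are sums over components and interior grid points, with weight $\tau h^2$. Continuous functions are sampled on the relevant grid. Since $\|\cdot\|_1\le\sqrt3\|\cdot\|_2$, our lower bounds also hold in the norm $\|\cdot\|_2$ used in [15].

For a function $\psi$ on the cell vertices, define

$$
\mathcal R_\psi=\partial_0^h\psi+\tfrac12|\nabla^h\psi|^2,\qquad
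\mathcal E_\psi(P,M)=\tau h^2\sum L(\bar P,\bar M-\bar P\nabla^h\psi)\ge0 .
$$

**Lemma 3.1.** *Every feasible pair of finite cost satisfies*

$$
\mathcal Y_h(P,M)=B_\psi+\mathcal E_\psi(P,M)-\langle\bar P,\mathcal R_\psi\rangle, \tag{3.2}
$$

*where $B_\psi$ depends only on $\psi$ and the data. Moreover,*

$$
\|\bar P\|_1=1,\qquad\|\bar M-\bar P\nabla^h\psi\|_1\le2\sqrt{\mathcal E_\psi},\qquad\|M\|_1\le\frac4h\sqrt{\mathcal Y_h}. \tag{3.3}
$$

*Minimizers exist. On a fixed grid, if the data converge in $\mathcal X_q$, then the corresponding minimizers are bounded, and their limit points are minimizers for the limit data.*

*Proof.* Let $\psi_d=\prod_{j\ne d}\mathcal A_j\psi$. The discrete product rule gives

$$
\mathcal D_d(M_d\psi_d)=(\mathcal D_dM_d)\,\mathcal A_0\mathcal A_1\mathcal A_2\psi+(\mathcal A_dM_d)\,\partial_d^h\psi .
$$

Sum over $d$ and over the cells. By (3.1), $\langle\bar P,\partial_0^h\psi\rangle+\langle\bar M,\nabla^h\psi\rangle$ equals a boundary term $B_\psi$ at $t=0,1$. Completing the square gives (3.2).

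Finite cost implies $\bar P\ge0$, so mass conservation gives $\|\bar P\|_1=1$. Cauchy–Schwarz gives the second bound in (3.3), and with $\psi=0$ it gives $\|\bar M\|_1\le2\sqrt{\mathcal Y_h}$. Since $M_d$ vanishes at the wall, each value $|M_d|$ is at most twice the sum of $|\bar M_d|$ along its grid line. This proves the third bound. In the same way, $P$ is bounded in terms of $\bar P$ and the data.

A spatial grid function $f$ with sum zero can be written as

$$
f=\operatorname{div}_h\Xi[f],\qquad\|\Xi[f]\|_\infty\le2\|f\|_\infty, \tag{3.4}
$$

where $\Xi[f]$ has zero normal boundary values. To see this, sum $f$ minus its row means along the rows, and sum the row means along the columns. Hence linear interpolation of the data extends to a feasible pair of finite cost, and lower semicontinuity gives a minimizer.

The minimum is a finite convex function of the positive normalized samples, so it is continuous. Together with the bounds above and lower semicontinuity, this proves the last assertion. ∎

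### 3.2. A smooth approximate solution

An *expansion* is a finite sum $\sum_jh^{2j}u_j$ whose coefficients are smooth on $I\times\mathbb R^2$ and independent of $h$. By Taylor's formula, $\mathcal A_du$ and $\mathcal D_du$ have asymptotic series in $h^2$, valid in every $C^\nu$ norm for $0\le t\le1$. The series start with $u$ and $\partial_du$, and contain only derivatives of even and of odd order, respectively. So these operators act on parities as $1$ and $\partial_d$ do.

**Lemma 3.2.** *Let $(\rho_0,\rho_1)\in\mathcal X_q$ and $J\ge2$. There are an even expansion $\psi^{\rm b}$ with leading term $\phi$, and a symmetric expansion $U^{\rm b}$ with leading term $-\int_0^tm^*$ and $U^{\rm b}(0)=0$, such that*

$$
P^{\rm b}=\rho_0+\operatorname{div}_hU^{\rm b},\qquad M^{\rm b}=-\mathcal D_0U^{\rm b},\qquad V^{\rm b}=\nabla^h\psi^{\rm b}
$$

*satisfy (3.1) and, in every $C^\nu$ norm,*

$$
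\mathcal R_{\psi^{\rm b}}=O(h^J),\qquad\bar M^{\rm b}-\bar P^{\rm b}V^{\rm b}=O(h^J),\qquad P^{\rm b}(1)=\rho_1+O(h^J).
$$

*Proof.* Condition (3.1) holds because the operators commute and $M^{\rm b}$ is symmetric. The three residuals vanish at order $h^0$. At order $h^{2j}$ we must solve

$$
\partial_t\psi_j+v\cdot\nabla\psi_j=F,\qquad
\partial_tU_j+v\operatorname{div}U_j+\rho^*\nabla\psi_j=G,\qquad
U_j(0)=0,\quad\operatorname{div}U_j(1)=H .
$$

The right sides are determined by earlier terms. The functions $F,H$ are even and $G$ is symmetric. Also $H$ has mean zero, because it is a sum of derivatives of periodic functions.

Given $\chi=\psi_j(0)$, solve the first equation along characteristics. Then solve

$$
\partial_t\varrho+\operatorname{div}(\varrho v+\rho^*\nabla\psi_j-G)=0,\qquad\varrho(0)=0,
$$

and set $U_j=\int_0^t(G-\varrho v-\rho^*\nabla\psi_j)$. Then $\operatorname{div}U_j=\varrho$, so only the condition $\varrho(1)=H$ remains.

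The function $\varrho(1)$ has mean zero and is affine in $\chi$. Let $\Lambda\chi$ be its linear part. Testing the equation for $\varrho$ against functions transported by $T_t$ gives

$$
\big((\Lambda\chi)\circ T_1\big)\det\nabla T_1=-\operatorname{div}\Big(\rho_0\int_0^1(\mathrm{Id}+t\nabla^2\varphi)^{-2}dt\ \nabla\chi\Big).
$$

The operator on the right is uniformly elliptic on the torus. So there is a unique smooth $\chi$ of mean zero with $\varrho(1)=H$. Uniqueness gives the required parities. ∎

**Proposition 3.3.** *Let $(\rho_0,\rho_1)\in\mathcal X_q$ and $J\ge2$. For large $N$ there is a feasible pair $z^\circ$ with*

$$
\|z^\circ-(\rho^*,m^*)\|_\infty=O(h^2),\qquad\mathcal Y_h(z^\circ)-\min\mathcal Y_h=O(h^J).
$$

*In particular $\min\mathcal Y_h=\frac12W_2^2(\rho_0,\rho_1)+O(h^2)$, and every minimizer satisfies $\|M-m^*\|_1\le C/h$.*

*Proof.* We have $\mu_0=1+O(h^2)$, and mass conservation for $P^{\rm b}$ gives $\mu_1=\mu_0+O(h^J)$. Thus $f=\rho_1/\mu_1-P^{\rm b}(1)/\mu_0$ has sum zero and size $O(h^J)$. Using (3.4), put

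$$
z^\circ=\mu_0^{-1}(P^{\rm b},M^{\rm b})+(tf,-\Xi[f]).
$$

Then $\mathcal E_{\psi^{\rm b}}(z^\circ)=O(h^{2J})$. Apply (3.2) with $\psi^{\rm b}$ to $z^\circ$ and to a minimizer. This bounds the cost gap by $O(h^J)$. The remaining claims follow from the midpoint rule and (3.3). ∎

## 4. Divergence

Proposition 3.3 gives almost minimizers close to $(\rho^*,m^*)$. We now show that all exact minimizers can be far from it. We measure the error by

$$
\mathsf E(P,M)=\min\big\{\|P-\rho^*\|_1,\ \|\bar P-\rho^*\|_1,\ \|\bar M-m^*\|_1,\ h\|M-m^*\|_1\big\}.
$$

A lower bound on $\mathsf E$ therefore also shows that averaging the solution to the cell centers does not restore convergence.

**Assumption 4.1.** There is a point $x^*\in S$ with the following properties.

1. $\partial_1\varphi(x^*)\,\partial_2\varphi(x^*)\ne0$.
2. The orbit of $(\partial_2\varphi,\partial_1\varphi)$ through $x^*$ first leaves $S$ through the side $\{\ell\}\times(0,\ell)$ in one direction, and through the side $(0,\ell)\times\{\ell\}$ in the other.
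3. For $d=1,2$ there are $s_-<0<s_+$ with $x^*+s_\pm e_d\in S$ and
$$
\int_{s_-}^0\min_{0\le t\le1}v_d(t,x^*+se_d)\,ds\ >\ 0\ >\ \int_0^{s_+}\max_{0\le t\le1}v_d(t,x^*+se_d)\,ds .
$$

Let $\mathcal U_q\subset\mathcal X_q$ be the set of pairs satisfying this assumption. It does not depend on $r$.

**Remark 4.2.** *The set $\mathcal U_q$ is open, and it contains Example 2.1 for all small $\theta$.*

On $x_d=\ell$ we have $\partial_d\varphi=0$, so both exits in condition 2 are transversal. Hence all three conditions are open.

For the example take $(y_1^*,y_2^*)=(5\pi/6,\pi/2)$ and write $b(y)=\cos y+\cos3y=4\cos^3y-2\cos y$. Condition 1 holds because $\sin2y_1^*\neq0$ and $b'(\pi/2)=2$.

The field in condition 2 preserves $2\cos2y_1-b(y_2)$, so the orbit lies on $4\sin^2y_1=1-b(y_2)$. We have $b(0)=2$ and $b(\pi)=-2$, and the critical values of $b$ in $(0,\pi)$ are $\pm4/(3\sqrt6)\in(-1,1)$. So $b=1$ has exactly one root $y^0\in(0,\pi)$, and it is simple. The arc

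$$
y_1=\pi-\arcsin\tfrac12\sqrt{1-b(y_2)},\qquad y^0\le y_2\le\pi,
$$

joins $(\pi,y^0)$ to $(2\pi/3,\pi)$ through $y^*$ and contains no critical point of $\varphi$. This proves condition 2.

Finally, $\varphi$ is smaller than $\varphi(x^*)$ by a fixed multiple of $\theta$ at $y_1=\pi/12$ and $11\pi/12$ on the horizontal line through $y^*$. The same holds at $y_2=\pi/6$ and $2\pi/3$ on the vertical line. Since $v=\nabla\varphi+O(\theta^2)$, condition 3 follows.

Our main theorem shows that the discrete minimizer obeys no stability estimate with polynomial loss in $1/h$ near any pair in $\mathcal U_q$.

**Theorem 4.3.** *Let $(\rho_0,\rho_1)\in\mathcal U_q$, with solution $(\rho^*,m^*)$. There is $c>0$ with the following property. For every integer $\nu\ge0$ and all sufficiently large $N\in\mathcal N$, there is $(\tilde\rho_0,\tilde\rho_1)\in\mathcal X_q$ with*

$$
\|\tilde\rho_i-\rho_i\|_{C^\nu}\le h^\nu,\qquad i=0,1,
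$$

*such that every discrete minimizer for $(\tilde\rho_0,\tilde\rho_1)$ on the grid $N$ satisfies $\mathsf E(P,M)\ge c$.*

The perturbation depends on the grid. A category argument turns it into a statement about fixed data.

**Corollary 4.4.** *For every pair in a residual, hence dense, subset of $\mathcal U_q$, there are $c,C>0$ and infinitely many $N\in\mathcal N$ for which every discrete minimizer satisfies $\mathsf E(P,M)\ge c$ and (1.2).*

*Proof.* Let $\mathsf e_N(\rho_0,\rho_1)$ be the least value of $\mathsf E$ over the discrete minimizers, measured against the continuous solution for the same data. By Lemma 3.1 and the continuity of $(\rho^*,m^*)$ in the data, $\mathsf e_N$ is lower semicontinuous. Therefore the sets

$$
O_{j,n}=\bigcup_{N\in\mathcal N,\ N\ge n}\{\mathsf e_N>1/j\}
$$

are open, and their boundaries are nowhere dense. So $\mathcal U_q\setminus\bigcup_{j,n}\partial O_{j,n}$ is residual in $\mathcal U_q$.

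Take a pair in this set. Let $c$ be its constant from Theorem 4.3, and choose $j>2/c$. Letting $\nu$ and $N$ tend to infinity in the theorem gives data that converge to this pair in $C^\infty$. Their continuous solutions converge uniformly, so eventually they satisfy $\mathsf e_N>c/2$.

Thus the pair lies in the closure of $O_{j,n}$ for every $n$. It is not on the boundary, so it lies in $O_{j,n}$ for every $n$. The upper bound in (1.2) comes from Proposition 3.3. ∎

**Remark 4.5.** Corollary 4.4 shows that positive smooth data do not imply the convergence of minimizers stated in [15, Section 4]. The argument there chooses an iteration number before refining the mesh, which requires the discrete iterations to converge uniformly in $h$. The estimate of [15] at a fixed iteration is not contradicted. We also do not claim that our examples meet the boundedness assumption of [15] uniformly in $h$: by (1.2), no iteration that converges to a minimizer can do so.

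The proof of Theorem 4.3 rests on three lemmas. They construct the checkerboard, construct the two waves, and show that the waves drive the checkerboard. We use the oscillating factors

$$
\kappa_d=-\cos(\pi x_d/\Delta_d),\qquad\sigma_d=\sin(\pi x_d/\Delta_d),\qquad\sigma=\sigma_1\sigma_2 .
$$

At the cell centers $\sigma_d=\pm1$. For every function $u$ we have the exact identities

$$
\mathcal D_d(\kappa_du)=\frac2{\Delta_d}\,\sigma_d\,\mathcal A_du,\qquad
\mathcal A_d(\kappa_du)=\frac{\Delta_d}2\,\sigma_d\,\mathcal D_du . \tag{4.1}
$$

Error terms in formulas that contain these factors are meant in the maximum norm.

Fix $t^*\in(0,1)$ so small that conditions 1 and 2 hold with $v(t^*,\cdot)$ in place of $\nabla\varphi$. We also require $t^*/r^2$ to be smaller than the absolute values of the four integrals in condition 3. Put $z^*=(t^*,x^*)$.

**Lemma 4.6.** *There is $p^\circ\in C_c^\infty\big((0,1)\times(0,2\ell)^2\big)$, invariant under reflection in $x_1=\ell$ and in $x_2=\ell$, with $p^\circ(z^*)\ne0$ and the following property. Let $p=\alpha_0(t)p^\circ$ with $\alpha_0$ smooth. For every $J$ and all small $h$, there is a solution $(P^{\rm c},M^{\rm c})$ of (3.1) that vanishes near $t=0,1$ and satisfies*

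$$
\bar P^{\rm c}=\sigma p+O(h^2),\qquad\bar M^{\rm c}-\bar P^{\rm c}V^{\rm b}=O(h^J).
$$

*Proof.* Let $\Psi_s$ be the flow of $Z=v_2\partial_1+v_1\partial_2$, with $t$ as a parameter. If $R$ is the reflection in $x_1=\ell$ or in $x_2=\ell$, the symmetry of $v$ gives $R\Psi_sR=\Psi_{-s}$.

By condition 2, the orbit of each point near $z^*$ is therefore closed. It consists of an arc in $\bar S$ and three mirror images of that arc. These orbits fill an open set $\mathcal O\subset(0,1)\times(0,2\ell)^2$ on which $v\neq0$. By transversality, the period $\mathsf T$ is smooth on $\mathcal O$. So is the ordinate $y$ at which the orbit crosses $\{\ell\}\times(0,\ell)$, and $\nabla_xy\ne0$. In this proof, parities refer only to the two reflections $R$.

*Claim.* For every symmetric field $F\in C_c^\infty(\mathcal O;\mathbb R^2)$ there are even $g,\tilde p\in C_c^\infty(\mathcal O)$ with

$$
(\partial_1g,-\partial_2g)-\tilde p\,v=F. \tag{4.2}
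$$

Since $v\ne0$, a function $\tilde p$ satisfying (4.2) exists exactly when $Zg=f$, where $f=v_2F_1-v_1F_2$. The function $f$ is odd under each $R$, so its mean over each orbit is zero. Integration by parts in $s$ then shows that

$$
g(z)=\frac1{\mathsf T(z)}\int_0^{\mathsf T(z)}s\,f(\Psi_sz)\,ds
$$

solves $Zg=f$. This function has compact support in $\mathcal O$. Each $g\circ R$ solves the same equation, so averaging over the reflections makes $g$ even. Then $\tilde p$ is even too, and the claim is proved.

Choose $g^\circ=G(t,y)\in C_c^\infty(\mathcal O)$ with $\nabla_xg^\circ(z^*)\ne0$. It is even and $Zg^\circ=0$. Hence $(\partial_1g^\circ,-\partial_2g^\circ)=p^\circ v$ defines an even $p^\circ$ with $p^\circ(z^*)\neq0$.

For expansions $g^h,p^h$ with leading terms $\alpha_0g^\circ$ and $p$, put $U=\frac h2\kappa_1\sigma_2p^h$ and $\Sigma=\kappa_1\kappa_2g^h$, and define

$$
P^{\rm c}=\mathcal D_1U,\qquad M_1^{\rm c}=-\mathcal D_0U+\mathcal D_2\Sigma,\qquad M_2^{\rm c}=-\mathcal D_1\Sigma .
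$$

The discrete continuity equation holds identically. By (4.1),

$$
\bar P^{\rm c}=\sigma\mathcal A_0\mathcal A_1p^h,\qquad
\bar M^{\rm c}=\sigma\Big(\mathcal D_1\mathcal A_2g^h-\frac{h^2}4\mathcal D_0\mathcal D_1p^h,\ -\mathcal A_1\mathcal D_2g^h\Big).
$$

Remove the factor $\sigma$ from $\bar M^{\rm c}-\bar P^{\rm c}V^{\rm b}$ and expand in $h^2$. The leading term vanishes. At order $h^{2j}$ we obtain (4.2) for $(g_j,p_j)$, with a symmetric right side in $C_c^\infty(\mathcal O)$ determined by earlier terms. The claim solves these equations one after another. Compact support gives the boundary conditions. ∎

The two waves travel along the fields

$$
X_d=\partial_d+r^2v_d\,\partial_t,\qquad d=1,2 .
$$

Write $d'=3-d$, and extend $v$ smoothly and boundedly to all $t\in\mathbb R$. The integral curves of $X_d$, which we call rays, are parametrized by $x_d$ and keep $x_{d'}$ fixed.

If the ray through $z^*$ stayed in $0\le t\le1$ up to $x_d=x_d^*+s_+$, then condition 3 and the choice of $t^*$ would give $t<0$ there. The same holds for $s_-$. So there are $0<x^-<x_d^*<x^+<\ell$ at which this ray has $t\notin[0,1]$.

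Let $\mathcal T_d\subset\mathbb R\times S$ be the open tube formed, for $x^-<x_d<x^+$, by the rays through a small disc about $z^*$ in the plane $x_d=x_d^*$. If the disc and $\delta$ are small, both ends of the tube stay away from the slab $I\times\mathbb R^2$. Integrating along rays and cutting off near the ends gives the following fact.

> **(T)** For $F\in C_c^\infty(\mathcal T_d)$ and smooth compactly supported values on the disc, there is $w\in C_c^\infty(\mathcal T_d)$ with these values and with $X_dw=F$ in the slab.

Let $\mathcal W_d$ be the set of $d$-odd extensions of functions $f\in C_c^\infty(\mathcal T_d)$ with $X_df=0$ in the slab.

The factor $\sigma_d$ is not even, so we need an even function with comparable samples. For each odd multiple $\xi$ of $\ell$ and $|s-\xi|<\ell$, put

$$
\omega_N(s)=\frac{\cos\pi N(s-\xi)}{\sin\pi N\ell},\qquad\vartheta(s)=\frac{\sin\pi N\xi}{\sin\pi N\ell},
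$$

and write $\vartheta_d=\vartheta(x_d)$. The denominator is nonzero because $q\nmid N$. The function $\omega_N(x_d)$ is even, and it equals $\vartheta_d\sigma_d$ at the cell centers off the mirror lines.

The function $\vartheta$ is locally constant and equals $1$ on $(0,2\ell)$. It depends only on $N$ modulo $2q$, so we fix this residue from now on. For small $h$, multiplication by $\vartheta_d$ commutes with the difference operators on functions that vanish near the mirror lines.

**Lemma 4.7.** *Let $f\in\mathcal W_d$, $a=r\partial_tf$ and $b\in C_c^\infty((0,1)^3)$. For every $J$ and all small $h$ the following hold.*

*(i) There is a function $\psi$ with $\partial_0^h\psi+V^{\rm b}\cdot\nabla^h\psi=O(h^J)$ and $\nabla^h\psi=\sigma_0\sigma_d\vartheta_d\,u$. The field $u$ vanishes near the mirror lines, has a smooth asymptotic series in $h^2$, and satisfies*

$$
u_d=a+O(h^2),\qquad u_{d'}=\frac{h^2}4\,\partial_1\partial_2a+O(h^4).
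$$

*(ii) There is a solution $(P,M)$ of (3.1) with $\bar P=O(1)$ and*

$$
\bar M-\bar Pv=\sigma_0\sigma_d\,(\vartheta_d\rho^*a\,e_d+b\,e_{d'})+O(h^2).
$$

*At $t=0$ and at $t=1$, $P$ is the sample of a smooth even function of size $O(h^{-1-\nu})$ in $C^\nu$, for every $\nu$.*

*Proof.* (i) Take $\psi=\kappa_0\kappa_d\vartheta_df^h$, where $f^h$ is an expansion with leading term $f$. By (4.1),

$$
\partial_0^h\psi=\sigma_0\sigma_d\vartheta_d\,r^{-1}\partial_d^hf^h,\qquad
u_d=r\,\partial_0^hf^h,\qquad u_{d'}=\frac{rh^2}4\,\mathcal D_0\mathcal D_1\mathcal D_2f^h .
$$

We need $\partial_d^hf^h+rV^{\rm b}\cdot u=O(h^J)$. The leading term is $X_df=0$. At order $h^{2j}$ the equation over $S$ is $X_df_j=F$, where $F\in C_c^\infty(\mathcal T_d)$ is determined by earlier terms. Solve it by (T) and take the $d$-odd extension. Since $V^{\rm b}$ is symmetric, the extension solves the equation over every mirror image of $S$.

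(ii) Use (T) to solve $X_dw=\rho^*a$ over $S$, and extend $w$ evenly. The equation then holds in the whole slab. Put $n=b-r^2\vartheta_dv_{d'}\partial_tw$ and

$$
U_d=-r\kappa_0\kappa_d\vartheta_dw,\qquad U_{d'}=-\frac\tau2\kappa_0\sigma_dn,\qquad(P,M)=(\operatorname{div}_hU,\,-\mathcal D_0U).
$$

This pair satisfies (3.1). By (4.1),

$$
P=-\kappa_0\sigma_d\Big(\frac{2r}h\vartheta_d\mathcal A_dw+\frac\tau2\mathcal D_{d'}n\Big),\qquad
\bar P=-\sigma_0\sigma_d\,r^2\vartheta_d\partial_tw+O(h^2),
$$

$$
\bar M_d=\sigma_0\sigma_d\vartheta_d\,\mathcal A_0\mathcal D_dw,\qquad\bar M_{d'}=\sigma_0\sigma_d\,\mathcal A_0\mathcal A_{d'}n .
$$

These formulas give the stated expression for $\bar M-\bar Pv$. At $t=0,1$ we have $b=0$, so $P$ is the sample of

$$
\pm\,\omega_N(x_d)\Big(\frac{2r}h\mathcal A_dw-\frac{\tau r^2}2\mathcal D_{d'}(v_{d'}\partial_tw)\Big).
$$

The bracket is even, vanishes near the mirror lines, and is $O(1/h)$ in every $C^\nu$. The last assertion follows. ∎

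**Lemma 4.8.** *One can choose $p$ in Lemma 4.6 and $f_d\in\mathcal W_d$, $d=1,2$, such that $|p|\le\frac12\min\rho^*$ and the following holds. With $a_d=r\partial_tf_d$, the function*

$$
\gamma=\tfrac14\vartheta_1\vartheta_2\,(a_1\,\partial_1\partial_2a_2+a_2\,\partial_1\partial_2a_1)
$$

*is supported in $\{v\ne0\}$, and $\Gamma:=\int_0^1\!\int_\Omega p\gamma>0$.*

*Proof.* By (T), choose $f_d^\circ\in\mathcal W_d$ equal to $(t-t^*)^2/(2r)$ near $z^*$ in the plane $x_d=x_d^*$. Let $a_d^\circ=r\partial_tf_d^\circ$. Differentiating $X_df_d^\circ=0$ in $t$ gives

$$
a_d^\circ(z^*)=0,\qquad\partial_da_d^\circ(z^*)=-r^2v_d(z^*).
$$

Let $\alpha_0,\alpha_1,\alpha_2\ge0$ be bump functions around $t^*,x_1^*,x_2^*$. Put $p=\alpha_0(t)p^\circ$, and over $S$ put $f_1=\alpha_2(x_2)f_1^\circ$ and $f_2=\alpha_1(x_1)f_2^\circ$. Their extensions lie in $\mathcal W_1$ and $\mathcal W_2$, because $X_d$ does not differentiate in $x_{d'}$.

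On the support of $p$ we have $\vartheta_1\vartheta_2=1$, and the four quarters of $(0,2\ell)^2$ contribute equally to $\Gamma$. One integration by parts in each term gives

$$
\Gamma=-\int_0^1\!\!\int_S\alpha_0\alpha_1\alpha_2\,\big[\partial_1(p^\circ a_1^\circ)\,\partial_2a_2^\circ+\partial_2(p^\circ a_2^\circ)\,\partial_1a_1^\circ\big].
$$

At $z^*$ the bracket equals $2r^4p^\circ v_1v_2$, which is nonzero. Hence $\Gamma\ne0$ for narrow bumps. The spatial support of $\gamma$ then lies near $x^*$ and its mirror images, where $v\ne0$. Finally, multiply $p$ by a small constant of the appropriate sign. ∎

**Proof of Theorem 4.3.** Fix $p,f_1,f_2$ from Lemma 4.8. They do not depend on $\nu$. Put

$$
K=2\nu+4,\qquad\varepsilon=h^K,\qquad J=2K+4,
$$

and apply Lemmas 3.2 and 4.6 with this $J$. Let $\psi^{[d]}$, $u^{[d]}$ and $(P^{[d]},M^{[d]})$ be given by Lemma 4.7 with $f=f_d$ and $b=p\,a_{d'}$.

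*Step 1: the dual potential.* At the cell centers, Lemma 4.7(i) gives

$$
|\nabla^h\psi^{[d]}|^2=\vartheta_d^2|u^{[d]}|^2,\qquad\nabla^h\psi^{[1]}\cdot\nabla^h\psi^{[2]}=h^2\sigma\gamma+O(h^4).
$$

The first expression does not oscillate. By solving two transport equations for $\partial_t+v\cdot\nabla$, we obtain an expansion $\zeta=\zeta_0+h^2\zeta_1$ with

$$
\partial_0^h\zeta+V^{\rm b}\cdot\nabla^h\zeta+\tfrac12\sum_d\vartheta_d^2|u^{[d]}|^2=O(h^4).
$$

Set $\psi=\psi^{\rm b}+\varepsilon(\psi^{[1]}+\psi^{[2]})+\varepsilon^2\zeta$. In $\mathcal R_\psi$, the terms of order $1$ and $\varepsilon$ are $O(h^J)$, and those of order higher than $\varepsilon^2$ are $O(\varepsilon^3)$. Both errors are $O(\varepsilon^2h^4)$. Hence, at the cell centers,

$$
\mathcal R_\psi=\varepsilon^2h^2\,\sigma\gamma+O(\varepsilon^2h^4). \tag{4.3}
$$

*Step 2: the competitor and the data.* Define

$$
(\hat P,\hat M)=(P^{\rm b},M^{\rm b})+(P^{\rm c},M^{\rm c})+\varepsilon\sum_d(P^{[d]},M^{[d]}).
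$$

This pair satisfies (3.1), and $\mathcal A_0\hat P=\rho^*+\sigma p+O(h^2)$ is bounded below by a positive constant. Since $\sigma\sigma_{d'}=\sigma_d$ at the cell centers, Lemma 4.7 gives

$$
\begin{aligned}
(\bar P^{\rm b}+\bar P^{\rm c})\sum_d\nabla^h\psi^{[d]}
&=\sum_d\sigma_0\sigma_d\big(\vartheta_d\rho^*a_d\,e_d+p\,a_{d'}e_{d'}\big)+O(h^2)\\
&=\sum_d\big(\bar M^{[d]}-\bar P^{[d]}V^{\rm b}\big)+O(h^2).
\end{aligned}
$$

The terms of order $\varepsilon$ therefore cancel up to $O(\varepsilon h^2)$, and

$$
\mathcal A_d\hat M_d-(\mathcal A_0\hat P)\,\partial_d^h\psi=O(h^J+\varepsilon h^2+\varepsilon^2)=O(\varepsilon h^2).
$$

Consequently,

$$
\mathcal E_\psi(\hat P,\hat M)=O(\varepsilon^2h^4). \tag{4.4}
$$

For $i=0,1$ the checkerboard vanishes at $t=i$. By Lemmas 3.2 and 4.7(ii), $\hat P(i,\cdot)$ is the sample of a smooth even function that differs from $\rho_i$ by $O(\varepsilon h^{-1-\nu})=O(h^{\nu+3})$ in $C^\nu$. Let $\tilde\rho_i$ be this function divided by its integral over $\Omega$. For large $N$ we have $(\tilde\rho_0,\tilde\rho_1)\in\mathcal X_q$ and $\|\tilde\rho_i-\rho_i\|_{C^\nu}\le h^\nu$.

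Let $\mu=1+O(h^2)$ be the conserved discrete mass of $\hat P$. Then $\mu^{-1}(\hat P,\hat M)$ is exactly feasible for these data.

*Step 3: comparison.* Let $(P,M)$ be any minimizer for $(\tilde\rho_0,\tilde\rho_1)$. Apply (3.2) to it and to the competitor. Using (4.3), (4.4) and $\|\bar P\|_1=1$, we obtain

$$
0\le\mathcal E_\psi(P,M)\le\varepsilon^2h^2\,\big\langle\bar P-\mu^{-1}\mathcal A_0\hat P,\ \sigma\gamma\big\rangle+O(\varepsilon^2h^4).
$$

For every fixed smooth $F$ we have $\langle\sigma,F\rangle=O(h)$, by pairing neighboring cells. Hence $\langle\mathcal A_0\hat P,\sigma\gamma\rangle=\Gamma+O(h)$, and therefore

$$
\langle\bar P,\sigma\gamma\rangle\ge\Gamma-O(h),\qquad\mathcal E_\psi(P,M)=O(\varepsilon^2h^2). \tag{4.5}
$$

*Step 4: the four errors.* Since $\langle\rho^*,\sigma\gamma\rangle=O(h)$, (4.5) gives

$$
\|P-\rho^*\|_1+O(h^2)\ \ge\ \|\bar P-\rho^*\|_1\ \ge\ \Gamma/\|\gamma\|_\infty-O(h).
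$$

Next, (3.3), (4.5) and $\nabla^h\psi=v+O(h^2)$ give $\|\bar M-\bar Pv\|_1=O(h^2)$. The field $\beta=\gamma v/|v|^2$ is smooth by Lemma 4.8, so

$$
\langle\bar M,\sigma\beta\rangle\ge\Gamma-O(h).
$$

Since $\langle m^*,\sigma\beta\rangle=O(h)$, this bounds $\|\bar M-m^*\|_1$ below.

Finally, move the averages onto the test field. The factor $\sigma$ changes sign across each spatial face, so

$$
\langle\bar M,\sigma\beta\rangle=\sum_d\langle M_d,\mathcal A_d(\sigma\beta_d)\rangle\le\frac h2\max_d\|\partial_d\beta_d\|_\infty\,\|M\|_1 .
$$

As $\|m^*\|_1$ is bounded, $h\|M-m^*\|_1$ is bounded below as well. The limiting constants depend only on $p$, $\gamma$ and $v$, and not on $\nu$. We take the smallest one over the finitely many residues of $N$. ∎

## 5. Generalization and Iteration Complexity

### 5.1. Higher dimensions

Let $D\ge3$ and extend a pair from Corollary 4.4 so that it does not depend on $x_3,\dots,x_D$. The continuous solution is $(\rho^*,m^*)$, with zero flux in the new directions.

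A feasible two-dimensional pair extends to a feasible $D$-dimensional pair of the same cost. Conversely, average a feasible $D$-dimensional pair over the new indices and drop the new flux components. The result is a feasible two-dimensional pair, and by Jensen's inequality its cost is no larger.

So the two minimum values agree, and the average of any $D$-dimensional minimizer is a two-dimensional minimizer. Averaging does not increase $L^1$ errors, and (3.3) holds in dimension $D$ with other constants. Hence (1.2) holds along the same sequence of grids for every $D\ge2$. Proposition 3.3 carries over by extending $z^\circ$.

### 5.2. A lower bound for FISTA

Write $z=(P,M)$. Let $\operatorname{Proj}$ be the projection onto the feasible pairs, and take both the projection and the gradient with respect to $\|\cdot\|_2$. With $\hat z^{(0)}=z^{(0)}$ and $t_0=1$, the iteration of [1, 15] is

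$$
z^{(k+1)}=\operatorname{Proj}\big(\hat z^{(k)}-\eta_k\nabla\mathcal Y_h(\hat z^{(k)})\big),\qquad
t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),
$$

$$
\hat z^{(k+1)}=z^{(k+1)}+\frac{t_k-1}{t_{k+1}}\big(z^{(k+1)}-z^{(k)}\big).
$$

We assume that $\bar P>0$ at each $\hat z^{(k)}$, so that the gradient exists. We also assume that the steps $\eta_k$ are nonincreasing and pass the usual backtracking test

$$
\mathcal Y_h(z^{(k+1)})\le\mathcal Y_h(\hat z^{(k)})+\big\langle\nabla\mathcal Y_h(\hat z^{(k)}),z^{(k+1)}-\hat z^{(k)}\big\rangle+\frac{\|z^{(k+1)}-\hat z^{(k)}\|_2^2}{2\eta_k}.
$$

**Proposition 5.1.** *Take data and a sequence of grids as in Corollary 4.4 or Section 5.1. Suppose that the conditions above hold, and that $\|z^{(0)}\|_2$ and $\eta_0$ are bounded independently of $h$. Then there is $c>0$ such that, for every $J$ and all sufficiently fine grids in the sequence,*

$$
\operatorname{dist}_2\big(z^{(k)},\operatorname{argmin}\mathcal Y_h\big)\ge\frac ch\qquad\text{for all }k\le h^{-J}.
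$$

*Proof.* We use the Lyapunov argument of [1], with an almost minimizer as the reference point. Take $z^\circ$ from Proposition 3.3 with cost gap $\delta^\circ=O(h^{2J})$. Convexity and the backtracking test give, for every feasible $y$ [1, Lemma 2.3],

$$
2\eta_k\big(\mathcal Y_h(z^{(k+1)})-\mathcal Y_h(y)\big)\le\|\hat z^{(k)}-y\|_2^2-\|z^{(k+1)}-y\|_2^2 .
$$

Put $\delta_k=\mathcal Y_h(z^{(k)})-\min\mathcal Y_h\ge0$ for $k\ge1$. Put $w_0=z^{(0)}$ and $w_{k+1}=t_kz^{(k+1)}-(t_k-1)z^{(k)}$. The choice $y=(1-1/t_k)z^{(k)}+z^\circ/t_k$ yields

$$
2\eta_k\big(t_k^2\delta_{k+1}-t_{k-1}^2\delta_k-t_k\delta^\circ\big)\le\|w_k-z^\circ\|_2^2-\|w_{k+1}-z^\circ\|_2^2,
$$

where the middle term on the left is absent for $k=0$. Sum these inequalities, using that $\eta_k$ is nonincreasing and $t_j\le j+1$. We get

$$
\|w_k-z^\circ\|_2^2\le\|z^{(0)}-z^\circ\|_2^2+2\eta_0k^2\delta^\circ .
$$

Each $z^{(k)}$ is a convex combination of $w_0,\dots,w_k$. Hence $\|z^{(k)}\|_2=O(1)$ for $k\le h^{-J}$. By (1.2), the norm of every minimizer is at least a fixed multiple of $1/h$. ∎

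## 6. Conclusion

In dimension two and higher, smooth positive data do not guarantee strong convergence of the minimizers of staggered-grid dynamic optimal transport. Along a sequence of grids the density error can stay of order one, and the flux error can reach the largest order, $1/h$, that bounded cost allows. The failure concerns exact minimizers. The cost still converges at second order, and FISTA does not reach the large flux in polynomially many iterations. An error analysis that covers these data must therefore stop the iteration, change the discrete problem, or use a weaker norm.

Our construction uses mirror symmetry, zero interaction cost and a subsequence of grids. We do not know whether divergence occurs on an open set of data without symmetry, or for one fixed pair on all fine grids.

## References

1. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009), 183–202.
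2. J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math. 84 (2000), 375–393.
3. W. L. Briggs, A. C. Newell and T. Sarie, *Focusing: a mechanism for instability of nonlinear finite difference equations*, J. Comput. Phys. 51 (1983), 83–106.
4. L. A. Caffarelli, *The regularity of mappings with a convex potential*, J. Amer. Math. Soc. 5 (1992), 99–104.
5. J. A. Carrillo, K. Craig, L. Wang and C. Wei, *Primal dual methods for Wasserstein gradient flows*, Found. Comput. Math. 22 (2022), 389–443.
6. L. Chen, Y. Lin and Y. Zhou, *An efficient second-order cone programming approach for dynamic optimal transport on staggered grid discretization*, arXiv:2505.05424.
7. D. Cordero-Erausquin, *Sur le transport de mesures périodiques*, C. R. Acad. Sci. Paris Sér. I Math. 329 (1999), 199–202.
8. P. Gladbach, E. Kopfer and J. Maas, *Scaling limits of discrete optimal transport*, SIAM J. Math. Anal. 52 (2020), 2759–2802.
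9. S. Ishida and H. Lavenant, *Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation*, Found. Comput. Math. 26 (2026), 349–384.
10. H. Lavenant, *Unconditional convergence for discretizations of dynamical optimal transport*, Math. Comp. 90 (2021), 739–786.
11. A. Natale and G. Todeschi, *Computation of optimal transport with finite volumes*, ESAIM Math. Model. Numer. Anal. 55 (2021), 1847–1871.
12. N. Papadakis, G. Peyré and E. Oudet, *Optimal transport with proximal splitting*, SIAM J. Imaging Sci. 7 (2014), 212–238.
13. G. Strang, *Accurate partial difference methods II. Non-linear problems*, Numer. Math. 6 (1964), 37–46.
14. L. N. Trefethen, *Group velocity in finite difference schemes*, SIAM Rev. 24 (1982), 113–136.
15. J. Yu, R. Lai, W. Li and S. Osher, *A fast proximal gradient method and convergence analysis for dynamic mean field planning*, arXiv:2102.13260 (2021). All references to its statements are to this preprint.
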